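\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\eps{\varepsilon}
\def\gb{\bar\gamma}
\def\M{{\mathcal M}}
\def\I{{\mathcal I}}

\begin{document}

\title{Worst-Case Backlog and Delay of Multi-Hop Rayleigh Fading Channels with Jointly Gaussian Hops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Backlog and delay in a cascade of $N$ independent fading channels grow linearly in $N$, while the bounds that allow arbitrary dependence between hops grow as $N\log N$. We determine the worst case between these extremes for Rayleigh channels whose gains are jointly Gaussian across hops and i.i.d.\ in time on each hop. Dependence is measured by the norm $\Lambda\in[1,N]$ of the space-time covariance matrix. For constant-rate traffic below the mean capacity, the worst-case backlog at violation probability $\eps\le1/2$ is asymptotic to $(N\log\Lambda+\Lambda\log(1/\eps))/\theta$ as $\Lambda\to\infty$, where $\theta$ is the decay rate of the backlog at a single hop. If only a fixed fraction of the fading power is correlated, with norm at most $\Lambda$, there is an explicit critical rate. For fixed $\eps$, the worst-case backlog per hop is bounded below this rate, has order $\sqrt{\log\Lambda/\log\log\Lambda}$ at it, and has order $\log\Lambda$ above it. For a sum of independent fading components whose norms are bounded by powers of $N$, a single scale determines the coefficient of $N\log N$. The corresponding statements hold for the delay.
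\end{abstract}

\section{Introduction}

An end-to-end analysis of a wireless route should tell how delay and backlog grow when hops are added. The answer depends on the statistics of each channel, and also on how fades at different hops are related. A fade that strikes all hops at once holds up the traffic once. A fade that travels along the route can hold up the same traffic at every hop.

Al-Zubaidy, Liebeherr, and Burchard \cite{ALB} model a route by $N$ queues in series, where node $n$ can transmit $\log(1+\gb|h_{n,i}|^2)$ units of traffic in slot $i$. Here, $\gb$ is the average signal-to-noise ratio (SNR) and $h_{n,i}$ is the fading gain. For i.i.d.\ Rayleigh gains and traffic with rate $\rho$ and burst $\sigma$, their $(\min,\times)$ network calculus shows that the end-to-end backlog exceeds
\begin{equation}\label{eq:ALB}
\sigma+\frac1s\Bigl(N\log\frac1{1-V(s)}+\log\frac1\eps\Bigr),
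\qquad V(s)=e^{s\rho}E\bigl[(1+\gb|h|^2)^{-s}\bigr],
\end{equation}
with probability at most $\eps$, for each $s>0$ with $V(s)<1$. They point out that the linear scaling rests on their independence assumptions, and they leave the relaxation of these assumptions open.

In this paper, we determine how far Eq.~\eqref{eq:ALB} can be extended to dependent hops. Rayleigh gains are Gaussian, so it is natural to describe their dependence by a covariance matrix. When each hop is i.i.d.\ in time, the norm $\Lambda$ of this matrix ranges from $1$, for independent hops, to $N$. We show that the largest backlog quantile that such jointly Gaussian gains can cause for constant-rate traffic is
\begin{equation}\label{eq:main}
(1+o(1))\,\frac1\theta\Bigl(N\log\Lambda+\Lambda\log\frac1\eps\Bigr)
\qquad(\Lambda\to\infty),
\end{equation}
uniformly in $N\ge\Lambda$ and $\eps\le1/2$, where $\theta>0$ solves $V(\theta)=1$. Dependence thus multiplies the last term of Eq.~\eqref{eq:ALB} by $\Lambda$, but enters the cost per hop only through $\log\Lambda$.

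One might hope that linear scaling survives when all correlations are small. We find that this depends on the load. Suppose that a fraction $r$ of the fading power is shared among the hops, and that the rest is private to each hop. The worst-case backlog is linear in $N$ if $\rho$ is below the mean capacity of the private part alone. Above that rate, Eq.~\eqref{eq:main} holds again, with $\Lambda$ referring to the shared part and with a different constant $\theta_r$, no matter how small $r$ is. At the critical rate the order is $N\sqrt{\log\Lambda/\log\log\Lambda}$.

The main obstacle for the upper bound is that the Mellin transform of a product no longer factors. Repairing this with a H\"older inequality costs a factor $\Lambda$ at every hop. We instead color the hops at random with about $\Lambda$ colors. After a small perturbation of the gains, hops of the same color obey the product rule as an inequality. The H\"older inequality is then needed only between colors, and each color pays only for locating its own hops in time. This gives an explicit bound, valid also for time-correlated channels, which contains Eq.~\eqref{eq:ALB} as a special case. The matching examples are \emph{convoys}, in which each hop sees a delayed copy of the fading at the previous hop. Our lower bounds concern the worst covariance of a given norm. Particular covariances can behave much better.

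Sec.~\ref{sec:related} reviews earlier work, and Sec.~\ref{sec:model} sets up the model. Sec.~\ref{sec:calculus} derives the general performance bound. Sec.~\ref{sec:rayleigh} constructs the convoys and establishes the three regimes. Sec.~\ref{sec:multi} treats fading with several shared components, and Sec.~\ref{sec:concl} concludes.

\section{Related Work}\label{sec:related}

Fidler \cite{Fidler} obtained end-to-end bounds of order $N$ for independent servers with moment generating functions. The calculus of \cite{ALB,ALB16} brings such bounds to fading distributions. It has been extended to heterogeneous links by Petreska et al.\ \cite{Petreska} and to transient delays by Champati, Al-Zubaidy, and Gross \cite{Champati}.

Without independence, Ciucu, Burchard, and Liebeherr \cite{CBL} proved bounds of order $N\log N$ under exponential burstiness assumptions. Burchard, Liebeherr, and Ciucu \cite{BLC} showed that this order is attained when each packet keeps its service time at all nodes. These two papers are the closest predecessors of our results. Our convoys borrow from \cite{BLC} the idea of paying for one rare event at many nodes. Lelarge \cite{Lelarge} found that the tail exponent of two queues with identical service times changes its form at a critical load. The transition found here concerns the growth with the number of hops.

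For wireless channels, Sun and Jiang \cite{SunJiang} study dependence in the capacity process, and they observe that hops with identical simultaneous capacities act as a single hop. Agrawal and Patwari \cite{Agrawal} show that correlated shadowing can raise the failure probability of short routes. We are not aware of published results that give the scaling of a fading cascade as a function of the strength of its dependence.

In calculi based on moment generating functions, dependence is commonly treated with H\"older's inequality, see, e.g., \cite{Nikolaus}. Chen, Dafnis, and Paouris \cite{CDP} give the optimal exponents for Gaussian vectors. Inserting their inequality into the derivation of Eq.~\eqref{eq:ALB} replaces the cost per hop by $-(\Lambda/s)\log(1-V(s)^{1/\Lambda})$. Together with \cite{CBL}, this gives a bound of order $N\min\{\Lambda\log\Lambda,\log N\}$ for $\Lambda\ge2$, which we improve to the optimal $N\log\Lambda$. The use of a random partition to weaken off-diagonal entries comes from the paving arguments of Bourgain and Tzafriri \cite{BT}.

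\section{Network Model with Correlated Hops}\label{sec:model}

\subsection{Traffic and Service}

We use the discrete-time fluid model of \cite{ALB}. There are $N$ work-conserving nodes with unlimited buffers, all empty at time $0$. Node $n$ has capacity $c_{n,i}\ge0$ in slot $i$, and $S_n(\tau,t)=\sum_{i=\tau}^{t-1}c_{n,i}$. The Mellin transform of its SNR service process $\mathcal S_n=e^{S_n}$ satisfies $\M_{\mathcal S_n}(1-s,\tau,t)=E[e^{-sS_n(\tau,t)}]$.

A \emph{path} ending at time $t$ is a sequence of integers $0\le u_0\le\dots\le u_N=t$. It assigns the slots in $[u_{n-1},u_n)$ to hop $n$, and its \emph{duration} is $t-u_0$. If $A(\tau,t)$ denotes the arrivals in $[\tau,t)$, the departures from the network are
\[
D(0,t)=\min_u\Bigl\{A(0,u_0)+\sum_{n=1}^NS_n(u_{n-1},u_n)\Bigr\},
\]
where the minimum is over paths. The backlog is $B(t)=A(0,t)-D(0,t)$. The delay $W(t)$ is the least integer $w\ge0$ with $A(0,t)\le D(0,t+w)$.

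For a real array $c$ and a real number $\rho$, set
\[
Q_\rho[c](t)=\max_u\sum_{n=1}^N\sum_{i=u_{n-1}}^{u_n-1}(\rho-c_{n,i}).
\]
We omit $c$ or $t$ when they are clear. If $A(\tau,t)\le\sigma+\rho(t-\tau)$ for all $\tau\le t$, with $\rho>0$, the formula for $D$ gives
\begin{equation}\label{eq:BW}
B(t)\le\sigma+Q_\rho(t),\qquad
W(t)>w\ \Longrightarrow\ Q_\rho(t+w)>\rho w-\sigma .
\end{equation}
For constant-rate traffic, $A(\tau,t)=\rho(t-\tau)$, these become an equality and an equivalence with $\sigma=0$. For any second array $\bar c$ and any $\eta$, we have
\begin{equation}\label{eq:split}
Q_\rho[c]\le Q_{\rho+\eta}[\bar c]+Q_{-\eta}[c-\bar c].
\end{equation}

\subsection{Dependence Between Channels}

All Gaussian vectors in this paper are complex, centered, and circularly symmetric. A \emph{Rayleigh field} is a jointly Gaussian family $h=(h_{n,i})$ with $E|h_{n,i}|^2=1$. It is \emph{white} if the gains of each single hop are independent. Its \emph{dependence index} is the least $\Lambda$ such that
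\[
E\Bigl|\sum_{n=1}^NY_n\Bigr|^2\le\Lambda\sum_{n=1}^NE|Y_n|^2
\]
whenever each $Y_n$ is a finite linear combination of the gains of hop $n$. The index lies in $[1,N]$, and it equals $1$ exactly when the hops are independent. For a white field, it is the operator norm of the covariance matrix.

We call $\psi:[0,\infty)\to[0,\infty)$ a \emph{capacity function} if $\psi'$ is completely monotone and $\psi'\le\gb$. The basic example is $\psi(y)=\log(1+\gb y)$. A capacity function is increasing and concave. For $s>0$, the function $e^{-s\psi(y)}$ is completely monotone, and is therefore a positive mixture of the exponentials $e^{-\lambda y}$ with $\lambda\ge0$ \cite[Sec.~XIII.4]{Feller}.

\subsection{Shared and Private Fading}

For $0<r\le1$, consider the channels
\begin{equation}\label{eq:shared}
c_{n,i}=\log(1+\gb|h_{n,i}|^2),\qquad h=\sqrt{1-r}\,U+\sqrt r\,X .
\end{equation}
The private part $U$ has i.i.d.\ standard Gaussian entries, and the shared part $X$ is a white Rayleigh field independent of $U$. Each hop, viewed alone, is the i.i.d.\ Rayleigh channel of \cite{ALB}. No two gains have a correlation coefficient of modulus above $r$. For $r=1$, the model contains all white Rayleigh fields.

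Let $C(x)=E\log(1+x|U_{1,0}|^2)$ be the mean capacity at average SNR $x$. The conditional mean of $c_{n,i}$ given $X$ is $\psi_r(|X_{n,i}|^2)$, where
\[
\psi_r(y)=E\log\bigl(1+\gb\,|\sqrt{1-r}\,U_{1,0}+\sqrt{ry}|^2\bigr).
\]
Using $\log(1+x)=\int_0^\infty(1-e^{-vx})e^{-v}\,dv/v$ and integrating over $U_{1,0}$, we obtain
\[
\psi_r'(y)=\int_0^\infty\frac{\gb r}{(1+v\gb(1-r))^2}
\exp\Bigl(-v-\frac{v\gb ry}{1+v\gb(1-r)}\Bigr)dv .
\]
Hence $\psi_r$ is a strictly increasing capacity function. The effective capacity
\[
R_r(s)=-\frac1s\log E\bigl[e^{-s\psi_r(|X_{1,0}|^2)}\bigr]
\]
decreases continuously and strictly on $(0,\infty)$, from $C(\gb)$ to the \emph{critical rate}
\[
\rho_r=\psi_r(0)=C((1-r)\gb).
\]
For $\rho_r<\rho<C(\gb)$, define $\theta_r$ by $R_r(\theta_r)=\rho$. For $\rho\le\rho_r$, set $\theta_r=\infty$. In both cases, $R_r(s)>\rho$ for $s<\theta_r$. Note that $\rho_1=0$ and $V(\theta_1)=1$.

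The function $h\mapsto\log(1+\gb|h|^2)$ is $\sqrt{\gb}$-Lipschitz. By Gaussian concentration \cite[Thm.~5.5]{BLM}, a $\sqrt{\gb}$-Lipschitz function of a Gaussian variable with variance at most one, minus its mean, is a random variable $\xi$ with
\begin{equation}\label{eq:subg}
E[e^{\lambda\xi}]\le e^{\gb\lambda^2/2}\qquad\text{for all real }\lambda .
\end{equation}
In particular, given $X$, the variables $c_{n,i}-\psi_r(|X_{n,i}|^2)$ are independent and satisfy Eq.~\eqref{eq:subg}.

\section{Network Calculus for Correlated Hops}\label{sec:calculus}

In this section, the gains of a hop may have any correlation in time.

\subsection{Two Gaussian Inequalities}

The first lemma states that adding an independent signal to the gains can only improve the Mellin transform of the service. It is a form of Anderson's inequality \cite{Anderson}.

\begin{lemma}\label{lem:anderson}
Let $\psi$ be a capacity function, $h$ a Gaussian vector, and $z$ a random vector independent of $h$. Then, for $s>0$,
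\[
E\bigl[e^{-s\sum_i\psi(|h_i+z_i|^2)}\bigr]\le E\bigl[e^{-s\sum_i\psi(|h_i|^2)}\bigr].
\]
\end{lemma}

\begin{IEEEproof}
Condition on $z$ and write each factor as a mixture of exponentials. It then suffices to compare $Ee^{-|P(h+z)|^2}$ with $Ee^{-|Ph|^2}$ for diagonal matrices $P\ge0$. If $K$ is the covariance of $Ph$, the first expectation is
\[
\det(I+K)^{-1}\exp\bigl(-(Pz)^*(I+K)^{-1}Pz\bigr),
\]
which is largest at $z=0$.
\end{IEEEproof}

The second lemma is \cite[Thm.~1(i)]{CDP}, applied to real and imaginary parts. We write $\preceq$ for the positive semidefinite order.

\begin{lemma}\label{lem:CDP}
Let $\zeta_1,\dots,\zeta_m$ be jointly Gaussian vectors with block covariance matrix $K=(K_{jk})$. If $q\ge1$ and $K\preceq q\,\mathrm{diag}(K_{11},\dots,K_{mm})$, then all measurable $f_j\ge0$ satisfy
\[
E\prod_jf_j(\zeta_j)^{1/q}\le\prod_j\bigl(Ef_j(\zeta_j)\bigr)^{1/q}.
\]
\end{lemma}

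\subsection{Decoupling by a Random Coloring}

\begin{lemma}\label{lem:color}
Let $h$ be a Rayleigh field on the slots $[0,t)$ with index at most $\Lambda$. Let $\chi(1),\dots,\chi(N)$ be independent and uniform on $\{1,\dots,m\}$. There is a centered field $z$, with $(\chi,z)$ independent of $h$, such that $\tilde h=h+z$ has the following properties.
\begin{itemize}
\item[(a)] $E|z_{n,i}|^2\le\frac12\sqrt{(\Lambda-1)/m}$ for all $n$ and $i$.
\item[(b)] Given $\chi$, the restriction of $\tilde h$ to the hops of one color has the law of $h'+z'$. Here, the hops of $h'$ are independent, each has the law of the corresponding hop of $h$, and $z'$ is independent of $h'$.
\item[(c)] Let $q=\min\{m,\Lambda+1\}$. If $Z_j\ge0$ depends only on $\chi$ and the hops of $\tilde h$ with color $j$, then
$E[\prod_jZ_j^{1/q}\mid\chi]\le\prod_jE[Z_j\mid\chi]^{1/q}$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
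Let $\zeta_n$ be a standard Gaussian vector whose entries form a basis of the span of the gains of hop $n$. The covariance $K$ of $\zeta=(\zeta_1,\dots,\zeta_N)$ satisfies $K_{nn}=I$ and $K\preceq\Lambda I$. Each gain can be written as $h_{n,i}=a_{n,i}^*\zeta$, with a unit vector $a_{n,i}$ supported in block $n$.

Let $K^\chi\succeq0$ be obtained from $K$ by setting to zero all blocks between hops of different colors. Let $\Sigma=(I-K^\chi)_+$ be the positive part of the Hermitian matrix $I-K^\chi$. It is block diagonal with respect to the colors, and $\Sigma\preceq I$. Given $\chi$, draw a Gaussian vector $\zeta'$ with covariance $\Sigma$, independently of $\zeta$, and set $z_{n,i}=a_{n,i}^*\zeta'$.

Given $\chi$, the covariance of $\zeta+\zeta'$ is $K+\Sigma\preceq(\Lambda+1)I$. Its block diagonal part with respect to the colors is $K^\chi+\Sigma\succeq I$. Within one color, $\zeta+\zeta'$ thus has the law of a standard Gaussian vector plus an independent vector, which proves (b). Claim (c) follows from Lemma~\ref{lem:CDP} if $q=\Lambda+1$, and from H\"older's inequality if $q=m$.

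For (a), let $a=a_{n,i}$. Since $a^*(I-K^\chi)a=0$,
\[
a^*\Sigma a=\tfrac12\,a^*\bigl((I-K^\chi)^2\bigr)^{1/2}a\le\tfrac12\,|(K^\chi-I)a| .
\]
Each other hop has the color of hop $n$ with probability $1/m$. Using $K^2\preceq\Lambda K$, we get
\[
E|(K^\chi-I)a|^2=\frac{|Ka|^2-1}{m}\le\frac{\Lambda-1}{m},
\]
and the Cauchy--Schwarz inequality completes the proof.
\end{IEEEproof}

\subsection{Performance Bounds}

The next theorem uses only the Mellin transforms of the single hops and the dependence index.

\begin{theorem}\label{thm:bound}
Let $c_{n,i}=\psi(|h_{n,i}|^2)$, where $\psi$ is a capacity function and $h$ is a Rayleigh field with index at most $\Lambda$. Assume that, for some $s>0$, $R$, and $\sigma_S\ge0$,
\[
\M_{\mathcal S_n}(1-s,\tau,t)\le e^{s(\sigma_S-R(t-\tau))}\qquad\text{for all $n$ and $\tau\le t$.}
\]
Let $\rho>0$, and let $m\ge1$ be an integer for which
\[
\alpha=\frac{s}{2-1/m}\Bigl(R-\rho-\frac{\gb}2\sqrt{\frac{\Lambda-1}m}\Bigr)>0 .
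\]
With $q=\min\{m,\Lambda+1\}$ and $0<\eps<1$, define
\[
\Phi=\log\frac1{1-e^{-\alpha}}+\Bigl(1-\frac1m\Bigr)\log\frac1{1-e^{-\alpha/m}},
\qquad
x^\eps=N\sigma_S+\frac1s\Bigl(N\Phi+q\log\frac1\eps\Bigr).
\]
Then $\Pr(Q_\rho(t)>x^\eps)\le\eps$ for all $t$. If $A(\tau,t)\le\sigma+\rho(t-\tau)$ for all $\tau\le t$, this gives the following bounds.
\begin{itemize}
\item {\sc Backlog:} $\Pr\bigl(B(t)>\sigma+x^\eps\bigr)\le\eps$.
\item {\sc Delay:} $\Pr\bigl(W(t)>\lceil(\sigma+x^\eps)/\rho\rceil\bigr)\le\eps$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Fix $t$, take $\chi$ and $\tilde h$ from Lemma~\ref{lem:color}, and let $\tilde S_n$ be the service computed from $\tilde h$. Let $n^+$ be the next hop after $n$ with the same color, and $n^+=N+1$ if there is none. For a path $u$, define lengths and gaps by
\[
\ell_n=u_n-u_{n-1},\qquad g_n=u_{n^+-1}-u_n .
\]
The gap vanishes when $n^+=n+1$.

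The \emph{trace} of $u$ on color $j$ is the list of the pairs $(u_{n-1},u_n)$ with $\chi(n)=j$. Since $u_N=t$, the trace determines, and is determined by, the lengths and gaps of these hops. Give it the weight
\[
\pi_j=\prod_{\chi(n)=j}(1-e^{-\alpha})e^{-\alpha\ell_n}
\prod_{\substack{\chi(n)=j\\ n^+>n+1}}(1-e^{-\alpha/m})e^{-\alpha g_n/m}.
\]
This is a product of geometric probabilities, so the weights of the distinct traces on color $j$ add up to at most one. Summing over these traces, we define
\[
Z_j=\sum\pi_j\prod_{\chi(n)=j}\exp\bigl(s(R\ell_n-\sigma_S-\tilde S_n(u_{n-1},u_n))\bigr),
\]
with $Z_j=1$ if the color is unused. Lemma~\ref{lem:color}(b), Lemma~\ref{lem:anderson}, and the assumption on the Mellin transforms give $E[Z_j\mid\chi]\le1$. By Lemma~\ref{lem:color}(c),
\begin{equation}\label{eq:Z}
E\exp\Bigl(\frac1q\sum_{j=1}^m\log Z_j\Bigr)\le1 .
\end{equation}

Now let $u$ be the lexicographically first path that attains $Q_\rho(t)$, and let $T$ be its duration. This path is a function of $h$, and so is independent of $(\chi,z)$. We bound each $Z_j$ from below by the term that belongs to the trace of $u$, and average over $(\chi,z)$.

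A slot of the path lies in at most one gap of each color, and in no gap of its own color. Hence $\sum_ng_n\le(m-1)T$. Also, $\Pr(n^+>n+1)\le1-1/m$. It follows that
\[
E\Bigl[\sum_j\log\pi_j\Bigm|h\Bigr]\ge-N\Phi-\alpha\Bigl(2-\frac1m\Bigr)T .
\]
By the concavity of $\psi$ and Lemma~\ref{lem:color}(a),
\[
E\bigl[\psi(|\tilde h_{n,i}|^2)\mid h\bigr]
\le\psi\bigl(|h_{n,i}|^2+E|z_{n,i}|^2\bigr)
\le c_{n,i}+\frac{\gb}2\sqrt{\frac{\Lambda-1}m}.
\]
Combining these estimates and inserting the definition of $\alpha$, we obtain
\[
E\Bigl[\sum_j\log Z_j\Bigm|h\Bigr]\ge sQ_\rho(t)-sN\sigma_S-N\Phi .
\]
Jensen's inequality and Eq.~\eqref{eq:Z} now show that $E\exp\bigl((sQ_\rho(t)-sN\sigma_S-N\Phi)/q\bigr)\le1$. The claims follow from Markov's inequality and Eq.~\eqref{eq:BW}.
\end{IEEEproof}

For i.i.d.\ gains, we may take $\Lambda=m=1$, $\sigma_S=0$, and $R=R_1(s)$. Then $e^{-\alpha}=V(s)$, and the backlog bound is exactly Eq.~\eqref{eq:ALB}. For dependent hops, we choose $m$ proportional to $\Lambda$.

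\begin{corollary}\label{cor:log}
Consider channels as in Theorem~\ref{thm:bound}, and suppose that $R\ge\rho+2\eta$ with $\rho,\eta>0$. For each $t$, with probability at least $1-\eps$,
\[
Q_\rho(t)\le N\sigma_S+\frac1s\Bigl(N\bigl(\log\Lambda+\kappa(s,\eta)\bigr)+(\Lambda+1)\log\frac1\eps\Bigr),
\]
where $\kappa(s,\eta)=\log(1+\gb^2/(4\eta^2))+2\log(1+2/(s\eta))$.
\end{corollary}

\begin{IEEEproof}
Take $m=\lceil\gb^2\Lambda/(4\eta^2)\rceil$, so that $\alpha\ge s\eta/2$. Since $1/(1-e^{-y})\le1+1/y$ for $y>0$, we have $\Phi\le\log m+2\log(1+1/\alpha)\le\log\Lambda+\kappa(s,\eta)$.
\end{IEEEproof}

\section{Worst-Case Performance of Rayleigh Channels}\label{sec:rayleigh}

We now turn to the channels of Eq.~\eqref{eq:shared}, with constant-rate traffic. Let $b^\eps(N,\Lambda)$ be the smallest $b$ such that $\Pr(B(t)>b)\le\eps$ for all $t$ and all white fields $X$ with index at most $\Lambda$. This is the best backlog bound that any analysis can give for this class of channels. By Eq.~\eqref{eq:BW} and $Q_\rho(t)\le\rho t$, the best delay bound is
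\[
w^\eps(N,\Lambda)=\lceil b^\eps(N,\Lambda)/\rho\rceil .
\]
Allowing a burst $\sigma$ increases the best backlog bound by at most $\sigma$.

\subsection{Removing the Private Fading}

At the critical rate, we need the correct dependence on $\eta$ of the last term in Eq.~\eqref{eq:split}. The order $N/\eta$ is familiar from directed percolation near an axis \cite{Martin}. We include a proof, since our variables are not identically distributed.

\begin{lemma}\label{lem:private}
Let $\xi_{n,i}$ be independent variables that satisfy Eq.~\eqref{eq:subg}, and let $0<\eta\le\sqrt{3\gb}$. For each $t$, with probability at least $1-\eps$,
\[
Q_{-\eta}[\xi](t)\le\frac{3\gb}\eta\Bigl(4N+\log\frac1\eps\Bigr).
\]
\end{lemma}

\begin{IEEEproof}
Set $s=\eta/(3\gb)$ and $L=\lceil1/(s\eta)\rceil$, so that $1\le s\eta L\le2$. Let $P_n(k)=-\sum_{i=t-k}^{t-1}\xi_{n,i}$, with $\xi_{n,i}=0$ for $i<0$. For a path $u$, put $j_n=\lfloor(t-u_n)/L\rfloor$ and $d_n=j_{n-1}-j_n\ge0$. The $d_n$ determine the $j_n$, and the duration is at least $L\sum_nd_n$. The sum of $-\xi_{n,i}$ over the slots of hop $n$ is at most
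\begin{align*}
\bigl[P_n(Lj_{n-1})-P_n(Lj_n)\bigr]
&+\max_{0\le l\le L}\bigl[P_n(Lj_{n-1}+l)-P_n(Lj_{n-1})\bigr]\\
&+\max_{0\le l\le L}\bigl[P_n(Lj_n)-P_n(Lj_n+l)\bigr].
\end{align*}
At the argument $3s$, the moment generating function of the first term is at most $e^{9\gb s^2Ld_n/2}$. That of each maximum is at most $4e^{9\gb s^2L/2}$, by Doob's $L^2$ inequality. By H\"older's inequality, the moment generating function of the sum at $s$ is at most $4^{2/3}e^{s\eta L(d_n+2)/2}$. We multiply by $e^{-s\eta Ld_n}$, use the independence of the hops, and sum over $d_1,\dots,d_N$ to get
\[
E\bigl[e^{sQ_{-\eta}[\xi]}\bigr]\le\Bigl(\frac{4^{2/3}e^2}{1-e^{-1/2}}\Bigr)^N\le e^{4N}.
\]
Markov's inequality gives the claim.
\end{IEEEproof}

We apply Eq.~\eqref{eq:split} with $\bar c=\psi_r(|X|^2)$. The first term is bounded by Corollary~\ref{cor:log}, and the second by Lemma~\ref{lem:private}, conditionally on $X$. Whenever $0<\eta\le\sqrt{3\gb}$ and $R_r(s)\ge\rho+3\eta$, this yields
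\begin{equation}\label{eq:upper}
b^\eps(N,\Lambda)\le\frac1s\Bigl(N\bigl(\log\Lambda+\kappa(s,\eta)\bigr)+(\Lambda+1)\log\frac2\eps\Bigr)
+\frac{3\gb}\eta\Bigl(4N+\log\frac2\eps\Bigr).
\end{equation}

\subsection{Convoys}

A \emph{convoy} consists of $\omega G$ consecutive hops, arranged in $G$ positions of $\omega\in\{1,2\}$ consecutive hops each. It has a block length $L$ and a number of trials $J$. Time is cut into blocks of $L$ slots, numbered by the integers, and the blocks $1,\dots,G+J$ form the \emph{frame} of the convoy. Let $Y^{(j)}$, $j\in\mathbb Z$, be independent standard Gaussian vectors in $\mathbb C^L$. In block $l$, every hop at position $k$ has the shared gains $Y^{(l-k)}$.

We place several convoys along the route, with independent sequences $Y$. Their frames follow each other in the same order, starting at time $0$, and $t$ is the end of the last frame. Any remaining hops have i.i.d.\ gains. The resulting field $X$ is white and stationary in time. Its covariance is a direct sum of all-ones matrices, so its index is at most the largest number of hops in a convoy.

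For each convoy we specify a set of \emph{deep} vectors. It depends only on the moduli of the entries, and is preserved when they are decreased. The convoy \emph{succeeds} if one of $Y^{(1)},\dots,Y^{(J)}$ is deep. In that case, let $j$ be the first such index. For $k=1,\dots,G$, we assign block $j+k$ to a hop at position $k$, and call this block \emph{active}. Every active block sees the same deep vector $Y^{(j)}$. The earlier blocks of the frame go to the first hop of the convoy, and the later ones to its last hop. If the convoy fails, its first hop receives the whole frame. Let $S_{\rm idle}$ be the total capacity of the assigned blocks that are not active.

These assignments form a path, and therefore
\begin{equation}\label{eq:path}
Q_\rho(t)\ge\sum_{\text{active slots}}(\rho-c_{n,i})-\sum_{\text{convoys}}S_{\rm idle}.
\end{equation}

\begin{lemma}\label{lem:convoy}
If $Y^{(1)}$ is deep with probability at least $p>0$, the convoy fails with probability at most $e^{-Jp}$. Moreover,
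\[
E[S_{\rm idle}\mid\text{success}]\le2JL\,C(\gb),\qquad
E[S_{\rm idle}\mathbf 1_{\text{failure}}]\le(G+J)L\,(Ec_{1,0}^2)^{1/2}e^{-Jp/2}.
\]
\end{lemma}

\begin{IEEEproof}
The first claim holds because the trials are independent. The last claim then follows from the Cauchy--Schwarz inequality. On success, $S_{\rm idle}$ is at most the capacity of the first hop in the first $J$ blocks of the frame plus that of the last hop in the last $J$ blocks. This sum has mean $2JLC(\gb)$. Its conditional mean given $Y$ is increasing in the moduli of the entries of $Y$, while success is a decreasing event. By Harris's inequality \cite[Thm.~2.15]{BLM}, conditioning on success does not increase the mean.
\end{IEEEproof}

\subsection{Matching Bounds for Backlog and Delay}

\begin{theorem}\label{thm:sharp}
Fix $\gb>0$, $0<r\le1$, and $0<\rho<C(\gb)$. Consider the channels of Eq.~\eqref{eq:shared} with traffic of constant rate $\rho$. As $\Lambda\to\infty$, the following statements hold uniformly in $N\ge\Lambda$.
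\begin{itemize}
\item {\sc Above the Critical Rate:} If $\rho>\rho_r$, then, uniformly in $0<\eps\le1/2$,
\[
b^\eps(N,\Lambda)=(1+o(1))\,\frac1{\theta_r}\Bigl(N\log\Lambda+\Lambda\log\frac1\eps\Bigr).
\]
\item {\sc At the Critical Rate:} If $\rho=\rho_r$ and $\eps\in(0,1/2]$ is fixed, then
\[
b^\eps(N,\Lambda)=\Theta\Bigl(N\sqrt{\frac{\log\Lambda}{\log\log\Lambda}}\Bigr).
\]
\item {\sc Below the Critical Rate:} If $\rho<\rho_r$ and $\eps\in(0,1/2]$ is fixed, then $b^\eps(N,\Lambda)=\Theta(N)$.
\end{itemize}
The same statements hold for $\rho\,w^\eps(N,\Lambda)$.
\end{theorem}

\begin{IEEEproof}
It suffices to consider the backlog.

\emph{Above the critical rate.} Write $\theta=\theta_r$ and $\beta=N\log\Lambda+\Lambda\log(1/\eps)$. For fixed $s<\theta$ and a small fixed $\eta$, Eq.~\eqref{eq:upper} gives
\[
b^\eps\le\beta/s+O\bigl(N+\log(1/\eps)\bigr)=(1+o(1))\beta/s .
\]
Letting $s\uparrow\theta$ proves the upper bound.

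For the lower bound, fix $0<\delta<1/2$. For a standard Gaussian vector $Y$, put $\Delta_i=\rho-\psi_r(|Y_i|^2)$. Then $Ee^{\theta\Delta_1}=1$, and $d=E[\Delta_1e^{\theta\Delta_1}]>0$ by strict convexity. Given a \emph{budget} $x>0$, let $L=\lfloor x/((1+\delta)\theta d)\rfloor$, and call $Y\in\mathbb C^L$ deep if
\[
\sum_{i=1}^L\Delta_i\ge(1-\delta)dL .
\]
Under the measure with density $e^{\theta\sum_i\Delta_i}$, the $\Delta_i$ are i.i.d.\ with mean $d$. For large $x$, their sum lies between $(1-\delta)dL$ and $(1+\delta/2)dL$ with probability at least $1/2$ under that measure. Thus, for all large $x$,
\begin{equation}\label{eq:deep}
\Pr(Y\text{ is deep})\ge\tfrac12e^{-\theta(1+\delta/2)dL}\ge e^{-x},
\qquad(1-\delta)dL\ge(1-2\delta)x/\theta .
\end{equation}

Divide the route into convoys with $\omega=1$ and $G=\lfloor\Lambda\rfloor$, where the last convoy may be shorter. There are $O(N/\Lambda)$ of them. All have $J=\lceil\Lambda^{1-\delta}\rceil$. Let $x_0=(1-2\delta)\log\Lambda$. The first convoy has budget $x_0+\log(1/\eps)$, and the others have budget $x_0$. By Lemma~\ref{lem:convoy} and concavity in $\eps$, the first convoy succeeds with probability at least
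\[
1-e^{-\eps\Lambda^\delta}\ge2\eps\bigl(1-e^{-\Lambda^\delta/2}\bigr)\ge3\eps/2
\]
for large $\Lambda$. We condition on this event.

Each other convoy fails with probability at most $e^{-\Lambda^\delta}$. The number $N'$ of hops in failed convoys therefore has mean $o(N)$. By Lemma~\ref{lem:convoy}, the last sum in Eq.~\eqref{eq:path} has mean $O(\Lambda^{-\delta}\beta)$. Given $X$, the first sum has independent terms and variance $O(\beta)$. By Eq.~\eqref{eq:deep}, its conditional mean is at least
\[
\frac{1-2\delta}\theta\Bigl((N-N')x_0+\lfloor\Lambda\rfloor\log\frac1\eps\Bigr).
\]
The inequalities of Markov and Chebyshev now give $Q_\rho(t)\ge((1-2\delta)^2-o(1))\beta/\theta$ with conditional probability $1-o(1)$, uniformly in $N$ and $\eps$. The unconditional probability exceeds $\eps$ for large $\Lambda$. Letting $\delta\downarrow0$ proves the lower bound.

\emph{At the critical rate.} Here $r<1$, because $\rho_r=\rho>0$. Let $c_0=\psi_r(1)-\psi_r(0)>0$. By concavity and monotonicity, $\psi_r(y)-\rho\ge c_0\min\{y,1\}$. Since $|X_{1,0}|^2$ has density at most one,
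\[
e^{-s(R_r(s)-\rho)}\le\frac1{c_0s}+e^{-c_0s}\le\frac2{c_0s}.
\]
For large $\Lambda$, we can therefore use Eq.~\eqref{eq:upper} with
\[
s=\sqrt{\log\Lambda\cdot\log\log\Lambda},\qquad\eta=\frac{\log(c_0s/2)}{3s}.
\]
Then $\kappa(s,\eta)=O(\log\log\Lambda)$, and both $(\log\Lambda)/s$ and $1/\eta$ have order $\sqrt{\log\Lambda/\log\log\Lambda}$. This is the upper bound.

For the lower bound, form $\lfloor N/(2G)\rfloor$ convoys with
\[
\omega=2,\qquad G=\lfloor\Lambda/2\rfloor,\qquad J=\lceil\Lambda^{1/2}\rceil,\qquad
L=\Bigl\lfloor\frac{\log\Lambda}{3\log\log\Lambda}\Bigr\rfloor .
\]
They cover at least half of the route. Call $Y$ deep if $|Y_i|^2\le1/L$ for all $i$. This has probability at least $(2L)^{-L}\ge\Lambda^{-1/3}$. By Lemma~\ref{lem:convoy} and Markov's inequality, with probability $1-o(1)$ there are at least $N/5$ active blocks, and the last sum in Eq.~\eqref{eq:path} is $o(N)$.

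In an active block, let $S$ and $S'$ be the total capacities of the two hops at the assigned position. We give the block to the hop with the smaller total. Given $X$, the totals are i.i.d., with mean at most $\rho L+\gb$. Their difference is a sum of $L$ independent centered terms, whose fourth moments are bounded by Eq.~\eqref{eq:subg}. The variances of these terms are bounded away from zero, because the variance of $\log(1+\gb|\sqrt{1-r}\,U_{1,0}+z|^2)$ is positive and continuous on $|z|\le1$. Conditionally on $X$, H\"older's inequality gives
\[
E|S-S'|\ge\frac{(E|S-S'|^2)^{3/2}}{(E|S-S'|^4)^{1/2}}\ge c_1\sqrt L
\]
with a constant $c_1>0$. The contribution $\rho L-\min\{S,S'\}$ of the block thus has conditional mean at least $c_1\sqrt L/2-\gb$ and conditional variance $O(L)$. Different active blocks are conditionally independent. By Chebyshev's inequality, $Q_\rho(t)=\Omega(N\sqrt L)$ with probability $1-o(1)$.

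\emph{Below the critical rate.} Since $R_r(s)\ge\rho_r$ for all $s$, we can fix $\eta=\min\{(\rho_r-\rho)/3,\sqrt{3\gb}\}$ and let $s\to\infty$ in Eq.~\eqref{eq:upper}. This gives a bound of order $N$ that does not involve $\Lambda$.

For the lower bound, let all gains be independent. Set $p=\Pr(c_{1,0}\le\rho/2)>0$ and $t=\lfloor pN/2\rfloor$. For $i=0,\dots,t-1$ in turn, assign slot $i$ to the next hop $n$ with $c_{n,i}\le\rho/2$. The number of hops needed is a sum of $t$ independent geometric variables with mean $1/p$. It is at most $N$ with probability $1-o(1)$, and then $Q_\rho(t)\ge\rho t/2$.
\end{IEEEproof}

The case $r=1$ is Eq.~\eqref{eq:main}. The case $\Lambda=N$ puts no restriction on the dependence in the shared part. It shows that for every $r>0$, a linear bound such as Eq.~\eqref{eq:ALB} fails on long routes at each rate in $(\rho_r,C(\gb))$, although no correlation coefficient exceeds $r$.

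The assumption that the gains are jointly Gaussian cannot be dropped. Multiplying all gains in our examples by independent uniform phases makes them uncorrelated, and changes neither the capacities nor the law of a single hop.

\subsection{Numerical Example}

The critical rate can be read off from $C(x)=e^{1/x}\Gamma(0,1/x)$, where $\Gamma$ is the upper incomplete Gamma function. At $\gb=10$~dB, the mean capacity is $2.015$ nats per slot. For $r=0.1$, $0.5$, and $0.9$, the critical rates are $1.931$, $1.493$, and $0.596$. These correspond to utilizations of about $96\%$, $74\%$, and $30\%$. A route on which half of the fading power is private thus keeps linear scaling up to $74\%$ utilization, whatever the correlation between hops in the other half.

\section{Fading With Several Shared Components}\label{sec:multi}

Different parts of the received signal may be shared by different numbers of hops. We model this by
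\begin{equation}\label{eq:multi}
h=\sqrt{r_0}\,U+\sum_{k=1}^M\sqrt{r_k}\,X^{(k)},
\end{equation}
where $r_0\ge0$, $r_1,\dots,r_M>0$, and $\sum_{k=0}^Mr_k=1$. The fields are independent of each other, $U$ is i.i.d.\ as before, and $X^{(k)}$ is a white Rayleigh field with index at most $N^{a_k}$, where $0<a_1<\dots<a_M\le1$. Write $\bar r_k=r_k+\dots+r_M$.

One might expect that the worst case nests small convoys inside large ones, so that the penalties of the different scales add up. The next theorem shows that, to first order, nothing is gained over a single scale. The reason is that a path which follows a rare fade of a widely shared component has no freedom left to search for fades of the other components.

\begin{theorem}\label{thm:multi}
Fix $\gb$, $M$, the $r_k$ and $a_k$, a rate $0<\rho<C(\gb)$, and $0<\eps\le1/2$. Let $b_N^\eps$ be the smallest $b$ such that $\Pr(B(t)>b)\le\eps$ for traffic of constant rate $\rho$, all $t$, and all capacities $\log(1+\gb|h|^2)$ with $h$ as in Eq.~\eqref{eq:multi}. Then
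\[
\lim_{N\to\infty}\frac{b_N^\eps}{N\log N}=\max_{1\le k\le M}\frac{a_k}{\theta_{\bar r_k}},
\]
where $a_k/\infty=0$. The best delay bound is $\lceil b_N^\eps/\rho\rceil$.
\end{theorem}

\begin{IEEEproof}
Denote the maximum by $\mu$. If $\mu>0$, let $k$ attain it. Take $X^{(k)},\dots,X^{(M)}$ to be independent copies of one white field with index at most $N^{a_k}$, and let the other components have i.i.d.\ entries. This realizes Eq.~\eqref{eq:shared} with $r=\bar r_k$, so Theorem~\ref{thm:sharp} gives the lower bound.

For the upper bound, ``with high probability'' will mean with probability tending to one, uniformly over the fields and over $t$.

\emph{Step 1: Reduction to short segments.} Let $c^{(k)}$ be the conditional mean of $c$ given $X^{(k)},\dots,X^{(M)}$, and let $c^{(M+1)}=C(\gb)$. For $k\le M$, the array $c^{(k)}$ is obtained by applying $\psi_{\bar r_k}$ to the squared moduli of a white Rayleigh field. Fix $\delta>0$. Choose $s_k<\theta_{\bar r_k}$ with $s_k(\mu+\delta)>a_k$. Then choose $0<\eta\le\sqrt{3\gb}$ with $R_{\bar r_k}(s_k)\ge\rho+4\eta$ for all $k$, and put $\rho'=\rho+\eta$. By Eq.~\eqref{eq:split} and Lemma~\ref{lem:private},
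\[
Q_\rho[c]\le Q_{\rho'}[c^{(1)}]+O(N)
\]
with high probability.

A path that attains $Q_{\rho'}[c^{(1)}]\ge0$ has duration at most $Q_{\rho'+\eta}[c^{(1)}]/\eta$. By Corollary~\ref{cor:log}, with $\Lambda=N$ and violation probability $1/N$, this is at most $HN\log N$ with high probability, for a constant $H\ge5/(s_1\eta)$. From now on, we consider only the slots in $[t-HN\log N,t)$ and paths within this range.

A \emph{segment} $e=(n,\I)$ is a hop together with a nonempty interval of slots. It is \emph{short} if $|\I|\le H\log N$. Set
\[
F_k(e)=\sum_{i\in\I}\bigl(\rho'-c^{(k)}_{n,i}\bigr).
\]
Then $E[e^{s_kF_k(e)}]\le e^{-s_k\eta|\I|}$ for $k\le M$, and $F_{M+1}(e)\le0$. There are at most $N^4$ segments for large $N$. Hence, with high probability, every segment with $F_1(e)>0$ is short. A short segment has $F_1(e)\le\rho'H\log N$.

Let $\mu_k=\mu+(M+1-k)\delta$. We say that a short segment has \emph{type} $k$ if
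\[
F_k(e)>\mu_k\log N\quad\text{and}\quad F_{k+1}(e)\le\mu_{k+1}\log N .
\]
Every short segment with $F_1(e)>\mu_1\log N$ has some type $k\le M$. Set $\delta'=\delta/(M\rho'H)$. We will show for each $k$ that, with high probability, no path has $\delta'N$ or more hops $n$ whose segment $(n,[u_{n-1},u_n))$ has type $k$. This implies $Q_{\rho'}[c^{(1)}]\le(\mu+(M+1)\delta)N\log N$, and the theorem follows by letting $\delta\downarrow0$.

\emph{Step 2: Segments of type $k$ are sparse in every window.} Fix $k$, and let $f(e)$ be the conditional probability that the short segment $e$ has type $k$, given $X^{(k+1)},\dots,X^{(M)}$. It depends only on the values of these fields on $e$. For a sufficiently small constant $\nu>0$,
\begin{equation}\label{eq:f}
Ef(e)\le N^{-s_k\mu_k}\le N^{-a_k-4\nu},\qquad
f(e)\le N^{-\delta^2/(2\gb H)}\le N^{-4\nu}.
\end{equation}
The first bound is Chernoff's bound for $F_k$. For the second, note that type $k$ requires $F_k-F_{k+1}>\delta\log N$. Conditionally, this difference is a sum of at most $H\log N$ independent terms that satisfy Eq.~\eqref{eq:subg}.

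There are $O(N^2\log^2N)$ short segments. If $a_k=1$, the expected number of segments of type $k$ is $o(N)$, and we are done. Otherwise, we may assume that $a_k+\nu<1$. Let $G=\lceil N^{a_k+\nu}\rceil$. A \emph{window} is an interval of $\lceil G\log^2N\rceil$ slots, truncated to the range under consideration. We claim that, with high probability,
\begin{equation}\label{eq:window}
\sum_ef(e)\le N^{-2\nu}
\end{equation}
for every hop and every window, where the sum is over the short segments of that hop inside the window.

To see this, sort the segments by their length, and by their starting point modulo their length. This gives at most $(H\log N)^2$ families of disjoint intervals. Within a family, the variables $N^{4\nu}f(e)$ are independent, since the fields are white. By Eq.~\eqref{eq:f}, they lie in $[0,1]$, and their sum has mean $O(N^\nu\log^2N)$. By Chernoff's bound, the sum exceeds $N^{3\nu/2}$ with probability at most $\exp(-N^{3\nu/2}/2)$ for large $N$. A union bound proves Eq.~\eqref{eq:window}. We now condition on values of $X^{(k+1)},\dots,X^{(M)}$ for which it holds.

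\emph{Step 3: Counting weakly correlated tuples.} A \emph{box} consists of $G$ consecutive hops and a window. There are at most $N^3$ boxes. Two short segments on different hops are \emph{weakly correlated} if the squared moduli of the covariances between their entries of $X^{(k)}$ add up to at most $N^{-\nu/2}$. Let $j=\lceil2/\nu\rceil$. For a given box, let $Z$ count the ordered $j$-tuples of pairwise weakly correlated segments of type $k$ inside it.

Suppose that a path has at least $\delta'N$ segments of type $k$. Cut the route into groups of $G$ hops, discarding a remainder of $o(N)$ hops. The groups on which the path spends more than $G\log^2N$ slots contain at most $HN/\log N$ hops in total. Hence some box contains at least $\delta'G/2$ of the path's segments of type $k$. Each row of the covariance matrix of $X^{(k)}$ has squared norm at most $N^{a_k}$. Each of these segments is therefore weakly correlated with all but at most $HN^{a_k+\nu/2}\log N=o(G)$ of the others. For large $N$, this box has
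\begin{equation}\label{eq:many}
Z\ge(\delta'G/4)^j .
\end{equation}

On the other hand, fix pairwise weakly correlated short segments $e_1,\dots,e_j$. The covariance of $X^{(k)}$ on their union has identity diagonal blocks and norm at most $q=1+jN^{-\nu/4}$. By Lemma~\ref{lem:CDP}, all of them have type $k$ with conditional probability at most
\[
\prod_{l=1}^jf(e_l)^{1/q}\le\prod_{l=1}^j2\bigl(f(e_l)+N^{-4}\bigr),
\]
where we used that $y^{1/q}\le2y$ for $y\ge N^{-4}$ and large $N$. A hop has at most $N$ short segments in a window. By Eq.~\eqref{eq:window}, the conditional mean of $Z$ is thus at most $(4GN^{-2\nu})^j$. Markov's inequality shows that a given box satisfies Eq.~\eqref{eq:many} with probability at most $(16/\delta')^jN^{-4}$. A union bound over the boxes completes the proof.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}

We have determined how much the independence of hops is worth in the analysis of a Rayleigh fading cascade. For jointly Gaussian gains that are i.i.d.\ in time on each hop, the worst-case cost per hop grows with the logarithm of the dependence index, and the leading constants of our upper and lower bounds agree. Private fading restores linear scaling exactly below the rate that it can carry by itself.

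Several questions remain. At the critical rate we have found the order of the backlog, but not its constant. Theorem~\ref{thm:bound} allows correlation in time, whereas the matching examples use hops that are i.i.d.\ in time. Finally, Lemma~\ref{lem:anderson} relies on centered gains, so an analogue of Theorem~\ref{thm:sharp} for Rician channels would need a further argument.

\end{document}
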